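# A Globally Near-Optimal Shallow Ritz Method for 1D Diffusion-Reaction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shallow Ritz discretization of a one-dimensional diffusion-reaction problem is a non-convex minimization over ReLU networks with $n$ breakpoints. The damped block Newton (dBN) method of Cai, Doktorova, Falgout, and Herrera costs $\mathcal O(n)$ per iteration, but it is a local method. We show that the entire minimization can be carried out at nearly linear cost. A deterministic algorithm returns a network with $n$ breakpoints whose energy error is at most $1+\delta$ times the global optimum, plus a tolerance $\tau$. Its total cost is $n$ times a polynomial in $1/\delta$ and $\log(n/\tau)$. It needs no initial guess, no condition on a Hessian, and no smoothness of the coefficients.

For singularly perturbed problems with a piecewise Lipschitz diffusion coefficient, the cost is also polylogarithmic in the perturbation parameter. The same guarantee holds for least-squares approximation of bounded functions.

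## 1. Introduction

A shallow ReLU neural network (NN) on an interval is a linear spline with free knots. Free knots allow a small network to resolve singularities and layers. They also make the Ritz energy non-convex, so error estimates for a global minimizer need not hold for the network that a solver returns.

Cai, Doktorova, Falgout, and Herrera [5] resolved the algebraic difficulties of this problem for diffusion-reaction equations, extending their work [4] on pure diffusion. By factoring the dense mass and stiffness matrices, they showed that the optimal linear parameters for $n$ given breakpoints can be found in $\mathcal O(n)$ operations. They obtained the same cost for one iteration of their damped block Newton (dBN) method. Their evidence that the breakpoints become nearly optimal is numerical. Subsequent work treats semi-linear equations and gives local convergence near a minimizer with positive definite Hessian (see [6, Theorem 4.3] and the reference given there). These results do not bound the work needed to approach the best error. In fact, dBN can stall at an error larger than the best by a factor of order $n$ (see Example 2.3).

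Here we replace the bound on one iteration by a bound on the total cost of global optimization. Let $u$ be the exact minimizer of the energy and $\mathcal M_n$ the set of networks with $n$ breakpoints. We compute $u_n\in\mathcal M_n$ satisfying
$$
\|u-u_n\|_a\le(1+\delta)\inf_{v\in\mathcal M_n}\|u-v\|_a+\tau
$$
in $n\cdot\mathrm{poly}(\delta^{-1},\log(n/\tau))$ operations (Theorem 2.1). For fixed $\delta$, this is the cost of polylogarithmically many dBN iterations. We also extend the fast linear solver of [5]: given $N$ neurons, a $(1+\delta)$-optimal choice of $n$ of them can be made at a cost nearly linear in $N$, for any $n$ (Theorem 4.5).

The closest global results that we know concern the fitting of discrete data. Aronov et al. [2] gave fully polynomial approximation schemes for continuous polylines with a prescribed number of joints. Faster algorithms are available for discontinuous pieces [8], and they become nearly linear when the number of pieces is relaxed [1] or only penalized [10]. Exact dynamic programs for continuous fits [11, 13] prune lists of quadratic functions, without a polynomial bound on the length of the lists. Tree approximation [3] and instance optimal adaptive finite elements [7] lose constant factors in both the error and the number of elements. In contrast, we keep continuity and the exact budget $n$, allow arbitrary real breakpoints, and measure the error from an unknown solution in the energy norm.

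Three difficulties must be overcome. First, the error is not available locally. We replace it by a computable functional of Prager–Synge type [12] and improve that functional iteratively. Second, diffusion couples distant breakpoints, and there are no spare neurons with which to decouple them. We represent a group of breakpoints by a Schur complement, which is a quadratic function as in [11, 13], and trim the resulting lists in the spirit of [8, 9]. The main new fact is that polylogarithmically many Schur complements represent all subsets of a block. Third, the continuum of breakpoints must be reduced to nearly $n$ candidates, again without adding a neuron.

Section 2 states the problem and the main theorem, and Section 3 introduces the local error functional. The selection of breakpoints from a finite set is studied in Section 4, and that set is constructed in Section 5. Section 6 assembles the method, and Section 7 treats least-squares approximation.

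## 2. Shallow Ritz Method and Main Result

Consider the problem
$$
-(au')'+ru=f\ \text{ in } I=(0,1),\qquad u(0)=\alpha,\quad u(1)=\beta. \tag{2.1}
$$
As in [5], the condition at $x=1$ is imposed by a penalty $\gamma>0$. From now on, $u$ denotes the minimizer over $\{v\in H^1(I):v(0)=\alpha\}$ of
$$
J(v)=\frac12\int_I\big(a v'^2+rv^2\big)\,dx-\int_I fv\,dx+\frac\gamma2(v(1)-\beta)^2 .
$$
Let $\langle v,z\rangle_a=\int_I(av'z'+rvz)\,dx+\gamma v(1)z(1)$, with norm $\|\cdot\|_a$. Then $J(v)-J(u)=\frac12\|u-v\|_a^2$ whenever $v(0)=\alpha$.

Let $\sigma(t)=\max\{0,t\}$. For a finite set $B\subset I$, put
$$
V(B)=\operatorname{span}\{1,\ x,\ \sigma(x-b):b\in B\},\qquad
\mathcal M_n=\bigcup_{\#B\le n}\{v\in V(B):v(0)=\alpha\}.
$$
A network is always considered together with a set $B$. The elements of $B$ are its *breakpoints*, even if their coefficients vanish. The closed intervals between consecutive points of $B\cup\{0,1\}$ are its *segments*. The networks in $\mathcal M_n$ whose segments all have length at least $h$ form $\mathcal M_n^h$.

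Scale the data so that $|\alpha|,|\beta|,\|f\|_{L^2(I)}\le1$. Assume that
$$
\varepsilon^2\le a\le\kappa\varepsilon^2,\qquad r_0\le r\le\kappa \tag{2.2}
$$
with known constants, and that one of the following holds.

* **(A)** $\varepsilon=1$ and $r_0=0$. In this case put $m=1$.
* **(B)** $0<\varepsilon\le1$ and $r_0=1$. Moreover, $I$ is divided into $m$ known intervals, and on each such interval $G$ the function $a$ has Lipschitz constant at most $\kappa\varepsilon^2/|G|$.

After division by a lower bound of $a$, case (A) contains all the $L^\infty$ coefficients admitted in [5]. Case (B) describes singularly perturbed problems, possibly with interfaces.

We count operations on real numbers, including comparisons, rounding, and elementary functions. As in [5], integrals of the data have unit cost, but we need a few more of them. Let
$$
\Psi=\big\{\psi\in H^1(I):-\varepsilon^2\psi''+r_0\psi\in\operatorname{span}\{1,x,f,r,xr-a'\}\big\},
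$$
with derivatives in the sense of distributions. This space has dimension at most seven, contains the affine functions, and is obtained from the data by variation of constants. For $\varphi,\chi$ in a fixed basis of $\Psi$, we charge $\mathcal O(1)$ for a point value of $\varphi$ and for an integral over a subinterval of
$$
\varphi'\chi',\quad a\varphi'\chi',\quad \varphi\chi,\quad r\varphi\chi,\quad\text{or}\quad f\varphi. \tag{2.3}
$$

**Theorem 2.1.** *Assume (A) or (B). Let $n\ge1$ and $\delta,\tau\in(0,1)$. Algorithm 6.1 computes $u_n\in\mathcal M_n$ such that*
$$
\|u-u_n\|_a\le(1+\delta)\inf_{v\in\mathcal M_n}\|u-v\|_a+\tau \tag{2.4}
$$
*in at most*
$$
C\,(n+m)\Big(\frac1\delta\log\frac{n+m}{\varepsilon\delta\tau}\Big)^{60} \tag{2.5}
$$
*operations, where $C$ depends only on $\kappa$. If $a,r,f$ are piecewise polynomials and $m$ is taken to be the number of pieces, then (2.5) also covers the evaluation of all integrals, with $C$ depending on the degree as well.*

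**Remark 2.2.** Let $u_D$ solve (2.1), and let $F=|(au_D')(1)|$. For $\varphi(0)=0$ we have $\langle u_D-u,\varphi\rangle_a=(au_D')(1)\varphi(1)$, so $\|u_D-u\|_a\le F\gamma^{-1/2}$. Hence
$$
\|u_D-u_n\|_a\le(1+\delta)\inf_{v\in\mathcal M_n}\|u_D-v\|_a+(2+\delta)F\gamma^{-1/2}+\tau .
$$
Proposition 2.1 of [5] is an estimate of this form, with constants $\sqrt3$ and $2\sqrt2$, for an exact global minimizer. Here it holds for the computed network.

**Example 2.3.** No number of dBN iterations guarantees (2.4). Let $a=1$ and $r=0$. Fix $\varphi\in C_c^\infty(I)$ with $\|\varphi'\|_{L^2}=1$, extended by zero, and let
$$
u(x)=\nu\big[x(1-x)+(n+1)^{-1/2}\varphi((n+1)x)\big],\qquad \nu>0 .
$$
This function minimizes $J$ for $f=-u''$, $\alpha=0$, and $\beta=u'(1)/\gamma$. On the uniform initial mesh of [5], the linear solve returns the interpolant of $\nu x(1-x)$. The derivative of $J$ with respect to a breakpoint $b$ is proportional to the difference between $u'(b)$ and the mean of the two adjacent slopes, and this difference is zero. If $\nu$ is large enough that no neuron falls below the redistribution threshold, dBN never moves. Its error is at least $\nu/2$. Placing half of the breakpoints in $(0,1/(n+1))$ gives an error of $\mathcal O(\nu/n)$.

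Throughout, $C$, $c$, and the constants in $\lesssim$ and $\mathcal O(\cdot)$ depend only on $\kappa$. The parameter $\theta>0$ is always smaller than a suitable constant of this kind.

## 3. Local Error Functionals

This section writes the error, up to an additive constant, as a sum of non-negative local contributions. It also shows that extremely short segments may be ignored.

A *local functional* has the form $Q(v)=Q_I(v)+\gamma(v(1)-\tilde\beta)^2$, where
$$
Q_K(v)=\int_K\big[a(v'-g)^2+r(v-w)^2+\omega\big]\,dx \tag{3.1}
$$
with $g,w\in L^2(I)$ and $0\le\omega\in L^1(I)$. On affine functions, $Q_K$ is a quadratic polynomial in two variables. A *step* is either an arithmetic operation or the evaluation of the coefficients of this polynomial for one interval $K$.

Put $\|z\|_K^2=\int_K(az'^2+rz^2)\,dx$. The triangle inequality gives
$$
Q_K(v+z)^{1/2}\le Q_K(v)^{1/2}+\|z\|_K,\qquad \|v-\tilde v\|_K\le Q_K(v)^{1/2}+Q_K(\tilde v)^{1/2}, \tag{3.2}
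$$
and therefore
$$
Q_K(v+z)\le(1+\theta)Q_K(v)+2\theta^{-1}\|z\|_K^2. \tag{3.3}
$$
If $z$ is affine with slope $\xi$ on an interval $K\subset[0,1]$ of length $\rho$, then
$$
\|z\|_K^2\gtrsim \xi^2(\varepsilon^2\rho+\rho^3). \tag{3.4}
$$
Indeed, $\rho^3\le\varepsilon^2\rho$ in case (A), and $\int_Krz^2\ge \xi^2\rho^3/12$ in case (B). The same bound holds on two adjacent intervals of length $\rho$ on which the slopes of $z$ differ by $\xi$.

**Lemma 3.1.** *For every $\bar v\in\mathcal M_n$, there are a local functional $Q$ and a constant $\Gamma\le2\kappa\|u-\bar v\|_a^2$ such that*
$$
Q(v)=\|u-v\|_a^2+\Gamma\qquad\text{whenever } v(0)=\alpha .
$$
*After $\mathcal O(n)$ preliminary operations, each step costs $\mathcal O(\log(2n))$ operations.*

*Proof.* Let $\langle v,z\rangle_0=\int_I(\varepsilon^2v'z'+r_0vz)\,dx+\gamma v(1)z(1)$. Define $\psi$, with $\psi(0)=0$, by
$$
\langle\psi,\varphi\rangle_0=\langle u-\bar v,\varphi\rangle_a=\int_If\varphi\,dx+\gamma\beta\varphi(1)-\langle\bar v,\varphi\rangle_a \tag{3.5}
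$$
for all $\varphi\in H^1(I)$ with $\varphi(0)=0$. Such $\varphi$ satisfy $\|\varphi\|_a^2\le2\kappa\langle\varphi,\varphi\rangle_0$, by (2.2) and, in case (A), the Poincaré inequality. Hence $\langle\psi,\psi\rangle_0\le2\kappa\|u-\bar v\|_a^2$. With $z=v-\bar v$, set
$$
Q(v)=\|z\|_a^2-2\langle\psi,z\rangle_0+\langle\psi,\psi\rangle_0. \tag{3.6}
$$
By (3.5), the required identity holds with $\Gamma=\langle\psi,\psi\rangle_0-\|u-\bar v\|_a^2$. Completing squares in the integrand gives (3.1), with $\tilde\beta=\bar v(1)+\psi(1)$ and
$$
g=\bar v'+\frac{\varepsilon^2}{a}\psi',\quad w=\bar v+\frac{r_0}{r}\psi,\quad
\omega=\varepsilon^2\Big(1-\frac{\varepsilon^2}{a}\Big)\psi'^2+r_0\Big(1-\frac{r_0}{r}\Big)\psi^2 .
$$
Here $r_0/r$ is read as zero in case (A). The operation count is verified in Appendix A. ∎

Put $v_0=\alpha+(\beta-\alpha)x$. Since $\|\varphi\|_{L^2}\le\|\varphi\|_a$ when $\varphi(0)=0$, the second equality in (3.5) with $\bar v=v_0$ gives $\|u-v_0\|_a\lesssim1$.

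**Lemma 3.2.** *If $1/h$ is an integer and $h\le c\,\varepsilon^4\tau^4/n$, then*
$$
\inf_{v\in\mathcal M_n^h}\|u-v\|_a\le\inf_{v\in\mathcal M_n}\|u-v\|_a+\tau .
$$

*Proof.* Both $au'$ and $(au')'=ru-f$ have $L^2$ norm $\mathcal O(1)$, so $|u'|\lesssim\varepsilon^{-2}$. It suffices to consider $v\in\mathcal M_n$ with $\|u-v\|_a\le\|u-v_0\|_a$. Then $\|v'\|_{L^2}\lesssim\varepsilon^{-1}$.

For $T\ge\|u'\|_{L^\infty}$, let $p$ be the truncation of $v'$ to $[-T,T]$. We have $|u'-p|\le|u'-v'|$ and $\|p-v'\|_{L^1}\lesssim(\varepsilon^2T)^{-1}$. Moving each jump of $p$ to a nearest multiple of $h$ gives $\tilde p$ with $\|\tilde p-p\|_{L^2}\le2T\sqrt{nh}$.

Let $\tilde v\in\mathcal M_n^h$ agree with $v$ at $0$ and $1$ and have derivative $\tilde p$ plus a constant. Both $\|\tilde v'-p\|_{L^2}$ and $\|\tilde v-v\|_{L^\infty}$ are $\mathcal O\big((\varepsilon^2T)^{-1}+T\sqrt{nh}\big)$. Thus
$$
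\|u-\tilde v\|_a\le\|u-v\|_a+C\big((\varepsilon^2T)^{-1}+T\sqrt{nh}\big).
$$
Take $T$ to be a large constant times $(\varepsilon^2\tau)^{-1}$. ∎

Propositions 4.4 and 5.1 below concern an arbitrary local functional. Their proofs also allow $\varepsilon=0$ and $\gamma=0$ in case (B), which is used in Section 7.

## 4. Selection of Breakpoints

This section chooses $n$ breakpoints from a sorted set $X\subset I$ of $N$ candidates. Let $L\ge1$ be an integer such that the points of $X\cup\{0,1\}$ are at least $2^{-L}$ apart. In particular, $N<2^L$. Given a local functional $Q$, an accuracy $\delta\in(0,1)$, and a number $E>0$, set
$$
\theta=c\,\delta/L,\qquad \eta=c\,2^{-L}E/(NL),
$$
with $c$ sufficiently small.

### 4.1. Schur Complements

For $0\le j\le\lceil\log_2N\rceil$, divide $X$ from left to right into *blocks* of $2^j$ consecutive points, the last of which may be shorter. We call $j$ the level. Let $Y$ be a block with extreme points $x_-\le x_+$. A *window* of $Y$ is an interval $W=(p,q)\subset I$ such that $x_--p$ and $q-x_+$ belong to
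$$
\{2^{-L}(1+\theta^2)^i:i=0,1,\dots\}.
$$
There are $\mathcal O(L^2\theta^{-4})$ windows. For a fixed window and $\emptyset\ne B\subset Y$, define
$$
F_B(\mathbf y)=\min\{Q_W(v):v\in V(B),\ (v(p),v(q))=\mathbf y\},\qquad \mu_B=\min_{\mathbb R^2}F_B .
$$
In the nodal basis, the matrix of $Q_W$ is tri-diagonal. This is the structure behind the factorization in [5]. Eliminating the interior unknowns gives the quadratic polynomial $F_B$.

Define
$$
\lambda(B)=\max\big(\{0\}\cup\{b-p:b\in B,\ b-p\le\varepsilon\}\big),
$$
$$
\Lambda(B)=\min\big(\{q-p\}\cup\{b-p:b\in B,\ b-p>\varepsilon\}\big),
$$
and define two analogous numbers using distances from $q$. The *type* of $B$ consists of the values of $\lfloor\log_2(\cdot)\rfloor$ at these four numbers and at $\mu_B+\eta$, where $\log_20=-\infty$. The sets with $\mu_B\le3E$ have $\mathcal O(L^5)$ types.

The next lemma shows that the type determines the Schur complement up to a constant factor, however many breakpoints there are.

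**Lemma 4.1.** *If $B$ and $B'$ have the same type, then $F_{B'}+\eta\le C(F_B+\eta)$ on $\mathbb R^2$.*

*Proof.* We first show that for every $z\in V(B\cup B')$ there is $\tilde z\in V(B')$ with the same values at $p$ and $q$ and with $\|\tilde z\|_W\lesssim\|z\|_W$.

If $q-p\le\varepsilon$, let $\tilde z$ be the chord of $z$. Then $\|(z-\tilde z)'\|_{L^2(W)}\le\|z'\|_{L^2(W)}$ and $\|z-\tilde z\|_{L^2(W)}\le\varepsilon\|z'\|_{L^2(W)}$, which suffices.

If $q-p>\varepsilon$, we are in case (B). Put $\lambda=\max\{\lambda(B),\lambda(B')\}$ and $\Lambda=\min\{\Lambda(B),\Lambda(B')\}$. Then $\lambda\le\varepsilon<\Lambda$, and $z$ is affine on $(p+\lambda,p+\Lambda)$. We claim that
$$
z(p)^2\lesssim\big(\lambda\varepsilon^{-2}+\Lambda^{-1}\big)\|z\|_W^2, \tag{4.1}
$$
where the first term is omitted if $\lambda=0$. If $\Lambda\ge2\lambda$, this follows from
$$
z(p+\lambda)^2\le\frac8\Lambda\int_Wz^2,\qquad |z(p)-z(p+\lambda)|^2\le\lambda\int_Wz'^2 .
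$$
If $\Lambda<2\lambda$, it follows from $z(p)^2\le2\Lambda^{-1}\int_Wz^2+2\Lambda\int_Wz'^2$.

Consider the ramps $\sigma(1-(x-p)/d)$ with $d=\Lambda(B')$ and, if $\lambda>0$, with $d=\lambda(B')$. On $W$ they belong to $V(B')$, and they equal $1$ at $p$ and $0$ at $q$. Since the types agree, their squared norms are $\mathcal O(\Lambda)$ and $\mathcal O(\varepsilon^2/\lambda)$, respectively. By (4.1), the ramp of smaller norm, multiplied by $z(p)$, has norm $\mathcal O(\|z\|_W)$. Adding the analogous function for $q$ gives $\tilde z$.

Now let $v$ attain $F_B(\mathbf y)$, let $v^*$ attain $\mu_{B'}$, and take $z=v-v^*$. The function $v^*+\tilde z\in V(B')$ has end values $\mathbf y$. By (3.2),
$$
F_{B'}(\mathbf y)\lesssim\mu_{B'}+\|z\|_W^2\lesssim\mu_{B'}+F_B(\mathbf y).
$$
Finally, $\mu_{B'}+\eta\le2(\mu_B+\eta)\le2(F_B(\mathbf y)+\eta)$. ∎

### 4.2. Merging and Pruning

We attach to each block $Y$ a list $\mathcal L(Y)$ of subsets of $Y$. At level zero, $\mathcal L(Y)=\{\emptyset,Y\}$. At a higher level, let $\mathcal U(Y)$ consist of the unions formed by taking one set from the list of each of the at most two sub-blocks of $Y$. For each window of $Y$ separately, do the following.

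1. Order the non-empty $B\in\mathcal U(Y)$ with $\mu_B\le3E$ by non-decreasing cardinality.
2. Keep $B$ unless a set $B'$ of the same type, already kept for this window, satisfies
$$
F_{B'}+\eta\le(1+\theta)(F_B+\eta)\quad\text{on }\mathbb R^2. \tag{4.2}
$$

The list $\mathcal L(Y)$ consists of $\emptyset$ and the sets kept for at least one window.

**Lemma 4.2.** *Every list has $\mathcal O(L^{17}\delta^{-10})$ elements. All lists can be computed in $\mathcal O(NL^{51}\delta^{-30})$ steps.*

*Proof.* Write $F_B(\mathbf y)+\eta=(\mathbf y,1)S_B(\mathbf y,1)^T$, where $S_B$ is a positive semi-definite $3\times3$ matrix. By homogeneity and continuity, inequalities between these polynomials are equivalent to inequalities between the matrices. Thus (4.2) can be tested in $\mathcal O(1)$ operations.

Fix a window and a type. By Lemma 4.1, the matrices of this type have a common kernel. After removing the kernel and applying one congruence, all have spectrum in $[1/C,C]$. These matrices lie in a bounded subset of a space of dimension at most six, which is covered by $\mathcal O(\theta^{-6})$ sets of diameter $\theta/C$ in the spectral norm. Two of the matrices in one such set satisfy (4.2), so at most one of them is kept. Summing over windows and types, the number of kept sets is at most
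$$
N_*=CL^7\theta^{-10}=\mathcal O(L^{17}\delta^{-10}).
$$

For each set $B$, store its cardinality, its extreme points, and pointers to its two parts. Store also the minimum of $Q_{(\min B,\max B)}$ over $V(B)$ as a polynomial in the end values; for a singleton this is the zero polynomial in one variable. To merge two sets, add their polynomials and that of the connecting segment, and eliminate at most two variables. The polynomial $F_B$ is obtained in the same way. Each of these computations takes $\mathcal O(1)$ steps. A block therefore requires $\mathcal O(N_*^3)$ steps, and there are $\mathcal O(N)$ blocks. ∎

**Lemma 4.3.** *Let $v$ have breakpoints $A\subset X$, with $Q(v)\le3E$. Suppose that $B=A\cap Y$ is non-empty and belongs to $\mathcal U(Y)$. Let $b_-$ and $b_+$ be the points of $A\cup\{0,1\}$ immediately before and after $B$, and put $G=(b_-,b_+)$. Then there are a non-empty $B'\in\mathcal L(Y)$ with $\#B'\le\#B$ and a function $\tilde v\in V((A\setminus B)\cup B')$, equal to $v$ outside $G$, such that*
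$$
Q_G(\tilde v)\le(1+C\theta)Q_G(v)+C\eta .
$$

*Proof.* Choose a window $W=(p,q)\subset G$ with
$$
p-b_-\le\theta^2(x_--p),\qquad b_+-q\le\theta^2(q-x_+).
$$
Since $\mu_B\le3E$, some kept set $B'$ of the same type, possibly $B$ itself, satisfies (4.2) and $\#B'\le\#B$. Let $v_1$ equal $v$ outside $W$ and attain $F_{B'}(v(p),v(q))$ inside $W$. With $z=v_1-v$, we have
$$
Q_W(v_1)\le(1+\theta)Q_W(v)+\eta,\qquad \|z\|_W^2\lesssim Q_W(v)+\eta. \tag{4.3}
$$

It remains to remove the extra breakpoints $p$ and $q$. Put $b'=\min B'$ and $\rho=\min(B\cup B')-p$. The function $z$ is affine on $(p,p+\rho)$, say with slope $\xi$. If $b'-p>\varepsilon$, then $\lambda(B')=\lambda(B)=0$, and comparing $\Lambda(B')$ with $\Lambda(B)$ gives $b'-p\le2\rho$. In all cases, therefore,
$$
p-b_-\le\theta^2\rho,\qquad b'-b_-\le\varepsilon+3\rho .
$$

If $p>b_-$, the slope of $v_1$ on $(b_-,b')$ jumps only at $p$, and the jump is $\xi$. The difference $\varphi$ between $v_1$ and its chord on this interval thus satisfies $\int\varphi'^2\le \xi^2(p-b_-)$ and $|\varphi|\le|\xi|(p-b_-)$. If $p=b_-$, then $\varphi=0$. By (3.4),
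$$
\|\varphi\|^2_{(b_-,b')}\lesssim\theta^2\xi^2\big(\varepsilon^2\rho+\rho^2(\varepsilon+\rho)\big)\lesssim\theta^2\|z\|_W^2 .
$$
Replace $v_1$ by this chord, and do the same on $(\max B',b_+)$. The lemma follows from (3.3) and (4.3). ∎

**Proposition 4.4.** *In $\mathcal O(NL^{51}\delta^{-30})$ steps one can compute $\hat v\in\mathcal M_n$, with breakpoints in $X$, such that*
$$
Q(\hat v)\le(1+\delta)Q(v)+2^{-L}E
$$
*for every $v\in\mathcal M_n$ with breakpoints in $X$ and $Q(v)\le E$.*

*Proof.* For each $B\in\mathcal L(X)$ with $\#B\le n$, minimize $Q$ over $\{v\in V(B):v(0)=\alpha\}$ by a tri-diagonal solve. Let $\hat v$ be the best result. The cost follows from Lemma 4.2.

Given $v$, we modify it level by level so that its breakpoints in each block form a member of the list of that block. This holds at level zero. If it holds at one level, then the breakpoints in each block $Y$ of the next level form a member of $\mathcal U(Y)$.

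Number from left to right the blocks of this next level that contain breakpoints. The intervals $G$ of the odd-numbered blocks are disjoint, so Lemma 4.3 applies to all of them at once. Then treat the even-numbered blocks. Each of these two sweeps preserves the values at $0$ and $1$ and does not increase the number of breakpoints. It replaces the current value $Q$ by at most $(1+C\theta)Q+CN\eta$.

There are at most $2L$ sweeps. By induction, all values of $Q$ that occur are bounded by
$$
(1+C\theta)^{2L}\big(Q(v)+2CLN\eta\big)\le(1+\delta)Q(v)+2^{-L}E\le3E .
$$
This justifies every use of Lemma 4.3. The final set of breakpoints belongs to $\mathcal L(X)$, which proves the estimate. ∎

### 4.3. Sparse Solution of the Linear System

Let $u_X=\alpha+c_0x+\sum_{i=1}^Nc_i\sigma(x-x_i)$ be the Ritz approximation that uses all points $x_i$ of $X$, and let $h_{\min}$ be the length of its shortest segment. The factorization in [5] yields $u_X$ in $\mathcal O(N)$ operations. The following theorem adds a constraint on the number of active neurons. It uses only moments of $a$, $r$, and $f$ of degree at most two, and it does not need the Lipschitz condition in (B).

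**Theorem 4.5.** *For any $n\le N$ and $\delta\in(0,1)$, one can compute $\hat v\in\mathcal M_n\cap V(X)$ such that*
$$
J(\hat v)-J(u_X)\le(1+\delta)\min_{v\in\mathcal M_n\cap V(X)}\big(J(v)-J(u_X)\big)
$$
*in $\mathcal O\big(N\delta^{-30}\log^{52}(2/(\delta h_{\min}))\big)$ operations.*

*Proof.* For $v\in V(X)$ with $v(0)=\alpha$, we have $2(J(v)-J(u_X))=\|u_X-v\|_a^2=:Q(v)$. This is a local functional. With prefix sums and binary search, a step costs $\mathcal O(\log(2N))$ operations.

Let $t^2$ be the sum of the $N-n$ smallest numbers among $c_1^2,\dots,c_N^2$. If $t=0$, return $u_X$. Otherwise, replace each corresponding term $c_i\sigma(x-x_i)$ by $c_i(1-x_i)x$. This preserves both end values and shows that $\min Q\le E:=CNt^2$.

On the other hand, every admissible $v$ omits at least $N-n$ neurons. At each omitted point $x_i$, the slope of $u_X-v$ jumps by $c_i$. Hence (3.4) gives $\min Q\gtrsim h_{\min}^3t^2$. Since $N\le1/h_{\min}$, we can choose $L=\mathcal O(\log(2/(\delta h_{\min})))$ with $2^{-L}\le h_{\min}$ and $2^{-L}E\le\frac\delta2\min Q$. Apply Proposition 4.4 with accuracy $\delta/2$. ∎

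## 5. Candidate Breakpoints

This section constructs a small set $X$ that contains the breakpoints of a nearly optimal network. The parameters $\theta$, $\eta$, and $L$ are chosen anew.

**Proposition 5.1.** *Let $Q$ be a local functional and $v_0$ an affine function. Let $\theta$ be sufficiently small, and let $h=2^{-L}\le\theta/(n+m)$ with $L$ an integer. In $\mathcal O((n+m)L^3\theta^{-8})$ steps one can compute a sorted set $X\subset I$ of $\mathcal O((n+m)L^2\theta^{-8})$ multiples of $2^{-CL}$ with the following property. For every $v\in\mathcal M_n^h$, there is $\tilde v\in\mathcal M_n$ with breakpoints in $X$ such that*
$$
Q(\tilde v)\le(1+C\theta)Q(v)+C2^{-L}Q(v_0).
$$

The proof occupies the rest of the section. The modifications of $v$ made below belong to the analysis and are not performed by the algorithm.

### 5.1. An Adaptive Partition

In case (A), put $Z=\{0,1\}$. In case (B), divide each of the $m$ given intervals into $\lceil\kappa/\theta\rceil$ equal parts, and let $Z$ be the set of all their end points. On each part, $\sup a\le(1+\theta)\inf a$.

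For a closed dyadic interval $K\subset[0,1]$, let $\nu K$ denote the concentric interval of length $\nu|K|$. Define
$$
\zeta(K)=\begin{cases}\infty,&\text{if }|K|>\theta^2/n\text{ or }3K\cap Z\neq\emptyset,\\ \min\{Q_{3K}(\ell):\ell\text{ affine}\},&\text{otherwise.}\end{cases}
$$
If $3K\subset3K'$, then $\zeta(K)\le\zeta(K')$.

We use classical greedy bisection (compare [3]). Start with the single cell $[0,1]$. Among the cells longer than $h/4$, bisect one with the largest $\zeta$, preferring a longer cell in case of a tie. Stop after $N_0=\lceil C(n+m)L\theta^{-2}\rceil$ bisections, or when no such cell remains. From now on, a *cell* is a member of the final partition. It is *regular* if it is longer than $h/4$.

**Lemma 5.2.** *The lengths of adjacent cells differ by a factor of at most two. Moreover, for every $v\in\mathcal M_n$, all regular cells satisfy $\zeta(K)\le\eta:=\theta^2Q(v)/n$.*

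*Proof.* When $K$ is bisected, it has no longer neighbor $K'$. Otherwise $3K\subset3K'$, and $K'$ would have been preferred. The first assertion follows by induction.

Next, count the dyadic intervals of one fixed length that have $\zeta>\eta$. Fewer than $n\theta^{-2}$ are longer than $\theta^2/n$. For $\mathcal O(n+m/\theta)$ of them, $3K$ meets $Z$ or contains a breakpoint of $v$. Each remaining one satisfies $Q_{3K}(v)>\eta$, so there are at most $3n\theta^{-2}$ of these.

Thus fewer than $N_0$ dyadic intervals longer than $h/4$ have $\zeta>\eta$. If a regular cell had $\zeta>\eta$, then it or one of its ancestors would have been available at every bisection. All $N_0$ bisected intervals would then have $\zeta>\eta$, a contradiction. ∎

### 5.2. Separation of Breakpoints

Call a segment *short* if its length is less than $\theta^3|K|/8$ for some cell $K$ that it meets. We remove short segments by inserting chords between suitable grid points.

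Let $z$ be continuous and piecewise linear on an interval $P$, with $k$ breakpoints. Let $s>0$ and $T\in[0,\infty]$. A point $x\in s\mathbb Z\cap P$ is *good* if $|z(x)|\le T$ and its distance from every breakpoint is at least $s$.

**Lemma 5.3.** *Let $R$ be the union of the intervals $[js,(j+1)s]\subset P$ having an end point that is not good. Then*
$$
|\{x\in R:|z(x)|\le T\}|\le8(k+1)s .
$$
*If $T=\infty$, every point of $R$ is within $2s$ of a breakpoint.*

*Proof.* A point of the set in question lies within $2s$ of a breakpoint or within $s$ of a boundary point of $\{|z|\le T\}$ relative to $P$. There are at most $2(k+1)$ such boundary points, and none if $T=\infty$. ∎

If two consecutive good points enclose a breakpoint, they are not adjacent grid points. The interval between them is therefore contained in $R$.

**Lemma 5.4.** *For every $v\in\mathcal M_n^h$, there is $\tilde v\in\mathcal M_n$ without short segments such that $Q(\tilde v)\le(1+C\theta)Q(v)$.*

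*Proof.* Fix $\eta=\theta^2Q(v)/n$ for the initial network, and let $k=\lceil\theta^{-2}\rceil$. Below, $v$ denotes the current network.

For a regular cell $K$, put $P=2K$. Let $K_-$ and $K_+$ be the intervals of length $|K|/4$ adjacent to $K$. By Lemma 5.2, $3K$ avoids $Z$, and there is an affine $\ell$ with $Q_P(\ell)\le\eta$. Put $z=v-\ell$.

We define two operations, thinning and spreading. Each replaces $z$ by a function $\tilde z$ that differs from it only in $\frac32K$. Each acts only if $\frac32K$ contains a breakpoint, does not increase the number of breakpoints, and satisfies
$$
\|\tilde z\|_P\le(1+C\theta)\|z\|_P+C\sqrt\eta. \tag{5.1}
$$
By (3.2), this implies $Q_P(\ell+\tilde z)\le(1+C\theta)Q_P(v)+C\eta/\theta$.

Number all cells from left to right. Each $P$ lies in the union of $K$ and its neighbors, so the intervals $P$ in one residue class modulo three have disjoint interiors. We apply thinning in three sweeps, one for each class, and then spreading in three sweeps. A sweep changes at most $n$ intervals $P$, and $n\eta/\theta$ equals $\theta$ times the initial value of $Q$. Hence the six sweeps increase $Q$ by a factor of at most $1+C\theta$. It remains to define the operations, prove (5.1), and check that no short segment survives.

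*Step 1: an estimate for case (A).* In this case, before each sweep, replace $v$ by the minimizer of $Q$ with the same breakpoints and with $v(0)=\alpha$. Let $S$ be the union of the segments contained in $P$. We claim that
$$
\|z'\|_{L^2(S)}^2\lesssim\eta. \tag{5.2}
$$
The function $\varphi(x)=\int_0^xz'\mathbf 1_S-x\int_Sz'$ is an admissible variation and vanishes at $0$ and $1$. Both $|\int_Sz'|$ and $\frac12\|\varphi\|_{L^\infty}$ are at most $|P|^{1/2}\|z'\|_{L^2(S)}$. The optimality condition $\int_I[a(v'-g)\varphi'+r(v-w)\varphi]=0$ therefore gives
$$
\Big|\int_Sa(v'-g)z'\Big|\lesssim\big(|P|\,Q(v)\big)^{1/2}\|z'\|_{L^2(S)} .
$$
Since $z'=(v'-g)+(g-\ell')$ and $Q_P(\ell)\le\eta$, it follows that $\|z'\|_{L^2(S)}^2\lesssim|P|Q(v)+\eta$. Now $|P|\le2\theta^2/n$, and the preceding sweeps have increased $Q$ by at most a constant factor. This proves (5.2).

*Step 2: thinning.* This operation acts if $|K|\ge h$ and $K$ contains more than $k+1$ breakpoints.

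In case (A), replace $z$ by its chord between the first and last breakpoints in $K$. This interval lies in $S$, so (5.2) and the Poincaré inequality give $\|z-\tilde z\|_P\lesssim\sqrt\eta$.

In case (B), choose $y_\pm\in K_\pm$ with $z(y_\pm)^2\le4\|z\|_{L^2(P)}^2/|K|$. There are two possibilities.

* If $\varepsilon\ge\theta|K|$, interpolate $z$ at $k+1$ equally spaced points of $[y_-,y_+]$, including the ends. Interpolation does not increase $\int z'^2$, so $\int_Pa\tilde z'^2\le(1+\theta)\int_Paz'^2$. Moreover,
$$
\|z-\tilde z\|_{L^2(P)}\le2\theta^2|K|\,\|z'\|_{L^2(P)}\le2\theta\|z\|_P .
$$
* If $\varepsilon<\theta|K|$, set $\tilde z=0$ on $[y_-+\theta|K|,\,y_+-\theta|K|]$ and join it linearly to the values $z(y_\pm)$. This uses four breakpoints, and
$$
\|\tilde z\|^2_{(y_-,y_+)}\lesssim\frac{\|z\|^2_{L^2(P)}}{|K|}\Big(\theta|K|+\frac{\varepsilon^2}{\theta|K|}\Big)\lesssim\theta\|z\|_P^2 .
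$$

Thus (5.1) holds in every case.

After thinning, every cell contains $\mathcal O(k)$ breakpoints. Indeed, a cell of length at least $h$ contains at most $k+1$ after its own turn, a shorter cell contains at most one original breakpoint, and each neighbor adds at most $k+1$.

*Step 3: spreading.* This operation is applied to every regular cell. It only redistributes breakpoints among three adjacent cells, so the bound $\mathcal O(k)$ persists during its three sweeps.

Let $s=\theta^3|K|$. Take $T=\infty$ in case (A), and $T^2=32\|z\|^2_{L^2(P)}/|K|$ in case (B). Each of $K_\pm$ contains at least $\theta^{-3}/4-1$ points of $s\mathbb Z$. Of these, $\mathcal O(\theta^{-2})$ are closer than $s$ to a breakpoint. Any other point $x$ that is not good satisfies $\int_{x-s/2}^{x+s/2}z^2>sT^2$, so there are at most $\theta^{-3}/32$ such points. Hence there are good points $y_\pm\in K_\pm$.

Whenever two consecutive good points of $[y_-,y_+]$ enclose at least two breakpoints, replace $z$ between them by its chord. This does not increase the number of breakpoints. The union $R'$ of the affected intervals is contained in the set $R$ of Lemma 5.3.

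In case (B), we again have $\int_Pa\tilde z'^2\le(1+\theta)\int_Paz'^2$. Since $|\tilde z|\le T$ on $R'$, Lemma 5.3 gives
$$
\int_Pr\tilde z^2\le\int_Prz^2+CT^2ks\le\int_Prz^2+C\theta\|z\|_P^2 .
$$

In case (A), at most two segments meet $\frac32K$ without being contained in $P$. Each of them meets $P$ in length at least $|K|/4$. By Lemma 5.3, each meets $R'$ in length at most $4s$. Together with (5.2), this yields
$$
\|z-\tilde z\|_P^2\lesssim\|z'\|_{L^2(R')}^2\lesssim\eta+\theta^3\|z\|_P^2 .
$$
So (5.1) holds in both cases.

*Step 4: no short segment remains.* Suppose that a segment meets $\frac32K$ and is short because of a cell $K'$. The segment meets only $K'$ and its neighbors, while $\frac32K$ meets only $K$ and its neighbors. Thus $|K'|\le4|K|$, and the segment has length less than $s=\theta^3|K|$.

After spreading at $K$, every segment with an end point in $[y_-,y_+]$ has length at least $s$. Indeed, each breakpoint there is either a good point or the only breakpoint between two consecutive good points. These segments include all the new ones, and any other segment meeting $K$ contains $K$. Hence spreading at $K$ creates no short segment and leaves none that meets $K$.

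Finally, every short segment present after thinning meets a regular cell. If its length is at least $h$, the cell that makes it short is regular. Otherwise it was created by thinning at a cell of length at least $h$, and so it meets a cell of length at least $h/2$. Spreading therefore removes all short segments. ∎

### 5.3. Rounding of Breakpoints

A breakpoint with a large slope jump may have to be located much more accurately than the size of its cell. We find such locations by a local search at every scale.

Let $\mathcal D$ consist of the dyadic intervals $D$ with $3D\subset[0,1]$ that either contain a cell, or lie in a cell $K$ and satisfy $|D|\ge\theta^3|K|/64$. Then $\#\mathcal D=\mathcal O(N_0\theta^{-3})$. For $D\in\mathcal D$ and $t\in D$, put
$$
\Phi(t)=\min\{Q_{3D}(z):z\in V(\{t\})\},
$$
which can be evaluated in $\mathcal O(1)$ steps. Let $t_{-1}$ be the left end point of $D$. For $j=0,\dots,3L$, set
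$$
\Delta_j=2^{-j}|D|,\qquad X_j(D)=\{t\in D\cap\Delta_j\mathbb Z:|t-t_{j-1}|\le\theta^{-3}\Delta_j\},
$$
and let $t_j$ minimize $\Phi$ on $X_j(D)$.

Define $X$ as the union of all the sets $X_j(D)$. It has $\mathcal O(N_0L\theta^{-6})$ points, and they are multiples of $2^{-CL}$ because $\theta\ge2^{-L}$. Including the cost of sorting and of a heap for the bisections, we obtain the counts in Proposition 5.1.

**Lemma 5.5.** *Let $D\in\mathcal D$. Suppose that $v$ has exactly one breakpoint $b$ in $3D$, that $b\in D$, and that the slope jump there is $\xi$. Put $d(\Delta)=|\xi|(\varepsilon^2\Delta+|D|\Delta^2)^{1/2}$. Then some $t\in X\cap D$ satisfies*
$$
d(|t-b|)^2\lesssim\theta^2\big(Q_{3D}(v)+2^{-L}Q_{3D}(v_0)\big).
$$

*Proof.* We first show that, for $t\in D$,
$$
d(|t-b|)\lesssim\min_{z\in V(\{t\})}\|v-z\|_{3D}\lesssim d(|t-b|). \tag{5.3}
$$
For the upper bound, replace $\xi\sigma(x-b)$ by $\xi\sigma(x-t)$ in $v$.

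For the lower bound, $(v-z)'$ is constant on each of the two intervals of length $|t-b|$ adjacent to $b$, and the two values differ by $\xi$. Hence $\|v-z\|_{3D}^2\ge\varepsilon^2\xi^2|t-b|/2$. This suffices in case (A). In case (B), note also that $v-z$ agrees with affine functions $\ell_-$ and $\ell_+$ on the outer thirds of $3D$, and that $\ell_+(t)-\ell_-(t)=\xi(t-b)$. Equivalence of norms on affine functions gives $\int_{3D}(v-z)^2\gtrsim|D|\xi^2(t-b)^2$. This proves (5.3).

Put $e=Q_{3D}(v)^{1/2}$. By (3.2) and (5.3),
$$
\Phi(t)^{1/2}\lesssim e+d(|t-b|),\qquad d(|t-b|)\lesssim e+\Phi(t)^{1/2}. \tag{5.4}
$$
Suppose that $|t_{j-1}-b|\le(\theta^{-3}-1)\Delta_j$, which is true for $j=0$. Then $X_j(D)$ contains a point $t$ with $|t-b|\le\Delta_j$. If $d(\Delta_j)\le\theta e$, this point proves the lemma. Otherwise, (5.4) and $\Phi(t_j)\le\Phi(t)$ give
$$
d(|t_j-b|)\lesssim e+d(\Delta_j)\lesssim\theta^{-1}d(\Delta_j).
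$$
Since $d(\nu\Delta)\ge\sqrt\nu\,d(\Delta)$ for $\nu\ge1$, we obtain $|t_j-b|\lesssim\theta^{-2}\Delta_j$. For small $\theta$, our supposition therefore holds at $j+1$.

If the argument reaches $j=3L$, then (3.4), applied to $v-v_0$, gives
$$
d(\Delta_{3L})^2\le2^{-3L}d(|D|)^2\lesssim2^{-3L}\|v-v_0\|_{3D}^2 .
$$
The lemma follows from (3.2) and $2^{-L}\le\theta$. ∎

*Proof of Proposition 5.1.* By Lemma 5.4, it suffices to round a network $v\in\mathcal M_n$ without short segments. Let $b_1<b_2<\cdots$ be its breakpoints and $\xi_i$ its slope jumps. Let $\rho_i$ be the length of the shorter segment adjacent to $b_i$.

Choose a dyadic interval $D_i\ni b_i$ with $\rho_i/8<|D_i|\le\rho_i/4$. The intervals $3D_i\subset[b_i-\rho_i/2,b_i+\rho_i/2]$ have disjoint interiors. Since no segment is short, $D_i\in\mathcal D$. Let $\tilde b_i\in X\cap D_i$ be given by Lemma 5.5, and let $d_i$ be the corresponding value of $d(|\tilde b_i-b_i|)$. The new points have the same order as the old ones, and every segment changes its length by a factor in $[1/2,3/2]$.

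Consider the new segment that corresponds to the shorter segment at $b_i$. Let $R_i$ equal $0$ to its left, equal $1$ to its right, and be affine on it. Define
$$
z_i=\xi_i\big[\sigma(x-\tilde b_i)-\sigma(x-b_i)+(\tilde b_i-b_i)R_i\big],\qquad \tilde v=v+\sum_iz_i .
$$
The breakpoints of $\tilde v$ are the $\tilde b_i$. Each $z_i$ vanishes at $0$ and $1$. It is supported in the convex hull of $b_i$ and the chosen new segment, which has length at most $2\rho_i$. These supports have bounded overlap. Moreover,
$$
|z_i|\le2|\xi_i|\,|\tilde b_i-b_i|,\qquad \int_Iz_i'^2\lesssim \xi_i^2|\tilde b_i-b_i| ,
$$
so $\|z_i\|_I\lesssim d_i$. Consequently,
$$
\|\tilde v-v\|_I^2\lesssim\sum_id_i^2\lesssim\theta^2\big(Q(v)+2^{-L}Q(v_0)\big).
$$
Inequality (3.3) completes the proof. ∎

## 6. A Globally Near-Optimal Method

Propositions 4.4 and 5.1 minimize a local functional up to a small relative error. The functional of Lemma 3.1 contains a constant $\Gamma$, which may initially be much larger than the best squared error. We therefore repeat the minimization, each time forming the functional from the latest network.

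Set
$$
\theta=c\,\delta,\qquad L=\Big\lceil C\log_2\frac{n+m}{\varepsilon\delta\tau}\Big\rceil,\qquad h=2^{-L},
$$
where $c$ is first chosen small and $C$ is then chosen large.

**Algorithm 6.1.** Start from $u^{(0)}=v_0=\alpha+(\beta-\alpha)x$. For $i=0,\dots,L-1$:

1. *Localize the error.* Form the functional $Q$ of Lemma 3.1 with $\bar v=u^{(i)}$.
2. *Generate candidates.* Compute the set $X$ of Proposition 5.1.
3. *Select breakpoints.* Compute $u^{(i+1)}\in\mathcal M_n$ by Proposition 4.4, with accuracy $\theta$, with $E=C(Q(v_0)+1)$, and with a sufficiently large constant multiple of $L$ in place of $L$.

Return $u_n=u^{(L)}$.

*Proof of Theorem 2.1.* Since $v_0\in\mathcal M_n^h$, the infimum of $Q$ over $\mathcal M_n^h$ may be restricted to networks with $Q(v)\le Q(v_0)$. For these, the network supplied by Proposition 5.1 has $Q(\tilde v)\le E$. Proposition 4.4 then gives
$$
Q(u^{(i+1)})\le(1+C\theta)\inf_{\mathcal M_n^h}Q+C2^{-L}(Q(v_0)+1). \tag{6.1}
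$$

Put $e_i=\|u-u^{(i)}\|_a^2$ and $e_*=\inf_{v\in\mathcal M_n^h}\|u-v\|_a^2$. Substitute the identity of Lemma 3.1 into (6.1), and use $\Gamma\le2\kappa e_i$, $e_0\lesssim1$, and $2^{-L}\le\theta$. We obtain
$$
e_{i+1}\le(1+C\theta)e_*+C\theta e_i+C2^{-L}\le(1+\delta)e_*+\frac\delta2e_i+C2^{-L}.
$$
Since $(1-\delta/2)^{-1}\le1+\delta$, iteration yields
$$
e_L\le(1+\delta)^2e_*+C2^{-L}.
$$
Take square roots and apply Lemma 3.2 with $\tau/4$ in place of $\tau$. By the choice of $L$, this proves (2.4).

Each iteration has $N=\mathcal O((n+m)L^2\delta^{-8})$ candidates and takes $\mathcal O((n+m)L^{53}\delta^{-38})$ steps. A step costs $\mathcal O(L)$ operations, and there are $L$ iterations. The total is
$$
\mathcal O\big((n+m)L^{55}\delta^{-38}\big).
$$
For piecewise polynomial data, Appendix A shows that evaluating the integrals adds at most one further factor of $L$. Both counts are bounded by (2.5). ∎

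## 7. Least-Squares Approximation

Let $u$ now be a given measurable function with $|u|\le1$. Let $|\alpha|\le1$ and $1\le r\le\kappa$, and put $\|z\|_r^2=\int_Irz^2\,dx$. The choice $\alpha=u(0)$ gives the least-squares problem of [5]. We charge unit cost for integrals over subintervals of $r$, $xr$, $x^2r$, $ru$, $xru$, and $ru^2$.

**Theorem 7.1.** *For $n\ge1$ and $\delta,\tau\in(0,1)$, one can compute $u_n\in\mathcal M_n$ such that*
$$
\|u-u_n\|_r\le(1+\delta)\inf_{v\in\mathcal M_n}\|u-v\|_r+\tau
$$
*in $\mathcal O\big(n(\delta^{-1}\log(2n/(\delta\tau)))^{60}\big)$ operations.*

*Proof.* The functional $Q(v)=\|u-v\|_r^2$ is local, with $a=0$, $\varepsilon=\gamma=0$, and $m=1$ in case (B). Take $v_0\equiv\alpha$, so that $Q(v_0)\lesssim1$. One application of Propositions 5.1 and 4.4 gives (6.1). It thus suffices to prove the conclusion of Lemma 3.2 for $h=2^{-L}\le c\tau^4/n$.

Let $v\in\mathcal M_n$ satisfy $Q(v)\le Q(v_0)$. Define good points as in Section 5.2, with $P=[0,1]$, $z=v$, $s=h$, and a finite $T\ge2$. The good points in $I$ divide $[0,1]$ into intervals. On each inner interval containing at least two breakpoints, replace $v$ by its chord. Do the same on the first and on the last interval if it contains at least one breakpoint, using the value $0$ instead of $v(1)$ at $x=1$.

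The number of breakpoints does not increase, and the resulting network $\tilde v$ belongs to $\mathcal M_n^h$. The altered intervals lie in the set $R$ of Lemma 5.3, and $|\tilde v|\le T$ on them. At their points with $|v|>T$, we have
$$
|u-\tilde v|\le\frac{T+1}{T-1}|u-v| .
$$
Their remaining points have measure $\mathcal O(nh)$. Hence
$$
\|u-\tilde v\|_r\le\|u-v\|_r+C\big(T^{-1}+T\sqrt{nh}\big).
$$
Take $T$ to be a large constant times $1/\tau$. ∎

## 8. Discussion and Conclusion

The results of [5] show that dense and ill-conditioned matrices do not prevent an $\mathcal O(n)$ iteration for the shallow Ritz method. Theorem 2.1 shows that non-convexity does not prevent a nearly linear total cost. The computed error is within any prescribed factor $1+\delta$ of the global optimum, up to the tolerance $\tau$, and no neuron is added. The cost does not depend on the penalty $\gamma$, and in case (B) it is polylogarithmic in $1/\varepsilon$.

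This is a complexity result in exact arithmetic. The exponent in (2.5) is large and has not been optimized, and we do not claim that Algorithm 6.1 is faster than dBN at practical sizes. For general data it also uses more integrals than dBN, namely those in (2.3). Reducing the exponent and removing the Lipschitz condition from case (B) remain open.

## Appendix A. Evaluating the Local Functional

We verify the operation count in Lemma 3.1. On a segment where $\bar v=\xi_0+\xi_1x$, equation (3.5) gives
$$
-\varepsilon^2\psi''+r_0\psi=f-\xi_0r-\xi_1(xr-a') .
$$
Thus $\psi$ agrees on each segment with an element of $\Psi$. Consequently, $\psi$ is the Galerkin solution of (3.5) in the space of continuous functions that vanish at $0$ and belong piecewise to $\Psi$.

This space has a basis consisting of hat functions and at most five functions supported in each segment. The latter are obtained by subtracting chords from the basis of $\Psi$ and discarding dependent functions by means of the local Gram matrix. The Galerkin matrix is banded and positive definite, and all entries of the system are available from point values and (2.3). Hence $\psi$ is found in $\mathcal O(n)$ operations.

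By (3.6), the coefficients of $Q_K$ on affine functions are sums of integrals of the form (2.3) over the intersections of $K$ with the segments of $\bar v$. Store their prefix sums. A query then needs two binary searches and $\mathcal O(1)$ further integrals, which costs $\mathcal O(\log(2n))$ operations.

Finally, suppose that $a$, $r$, and $f$ are polynomials of bounded degree on $m$ common intervals. On each interval, an element of $\Psi$ is a polynomial of bounded degree in case (A). In case (B), it is such a polynomial plus a combination of $e^{x/\varepsilon}$ and $e^{-x/\varepsilon}$. A basis of $\Psi$ is obtained by marching through the intervals in $\mathcal O(m)$ operations. All products in (2.3) have elementary antiderivatives. After storing prefix sums, each point value or integral costs $\mathcal O(\log(2m))$ operations.

## References

[1] J. Acharya, I. Diakonikolas, J. Li, and L. Schmidt, *Fast algorithms for segmented regression*, ICML 2016; arXiv:1607.03990.

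[2] B. Aronov, T. Asano, N. Katoh, K. Mehlhorn, and T. Tokuyama, *Polyline fitting of planar points under min-sum criteria*, Internat. J. Comput. Geom. Appl., 16 (2006), pp. 97–116.

[3] P. Binev and R. DeVore, *Fast computation in adaptive tree approximation*, Numer. Math., 97 (2004), pp. 193–217.

[4] Z. Cai, A. Doktorova, R. D. Falgout, and C. Herrera, *Efficient shallow Ritz method for 1D diffusion problems*, arXiv:2404.17750.

[5] Z. Cai, A. Doktorova, R. D. Falgout, and C. Herrera, *Efficient shallow Ritz method for 1D diffusion-reaction problems*, arXiv:2407.01496.

[6] Z. Cai and C. Herrera, *Efficient shallow Ritz method: 1D semi-linear diffusion-reaction and Allen–Cahn equations*, arXiv:2610.17553.

[7] L. Diening, C. Kreuzer, and R. Stevenson, *Instance optimality of the adaptive maximum strategy*, Found. Comput. Math., 16 (2016), pp. 33–68.

[8] S. Guha, N. Koudas, and K. Shim, *Approximation and streaming algorithms for histogram construction problems*, ACM Trans. Database Syst., 31 (2006), pp. 396–438.

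[9] O. H. Ibarra and C. E. Kim, *Fast approximation algorithms for the knapsack and sum of subset problems*, J. ACM, 22 (1975), pp. 463–468.

[10] D. Lokshtanov, S. Suri, and J. Xue, *Efficient algorithms for least square piecewise polynomial regression*, ESA 2021, LIPIcs 204, pp. 63:1–63:15.

[11] R. Maidstone, P. Fearnhead, and A. Letchford, *Detecting changes in slope with an $L_0$ penalty*, arXiv:1701.01672.

[12] W. Prager and J. L. Synge, *Approximations in elasticity based on the concept of function space*, Quart. Appl. Math., 5 (1947), pp. 241–269.

[13] O. Troeng and M. Fält, *A refined algorithm for curve fitting by segmented straight lines*, arXiv:1806.11041.
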